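\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\image}{\operatorname{image}}
\newcommand{\R}{\mathbb{R}}
\def\qed{\hfill\rule{.1in}{.1in}}

\begin{document}
\title{The Tradeoff Between Memory and Speed in\\ Consensus-based Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral feedback makes distributed optimization over $\R^n$ exponentially convergent and robust, at the price of $n$ auxiliary states per agent. We determine what can be achieved with any number $q$ of auxiliary states. The algorithms considered are linear in the states and gradients, have arbitrary bounded time-varying matrix gains, and must tolerate gradient disturbances that decay at the claimed rate. For $1\le q\le n$ and small $\varepsilon$, the optimal time to reach and keep accuracy $\varepsilon$ is
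\[
\log(1/\varepsilon)+\Big(\frac nq-1\Big)\log^2(1/\varepsilon).
\]
This holds up to constants when $q$ is at least a fixed fraction of $n$, and up to a factor logarithmic in $n/q$ otherwise. In particular, robust exponential convergence needs all $n$ auxiliary states. The upper bounds come from two new algorithms, one of which works with a single auxiliary scalar.
\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization; Integral Feedback; Memory; Fundamental Limitations.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{gents} in a network have limited bandwidth and limited memory, and both restrict what they can compute together. A basic task is distributed optimization, in which the agents must agree on a vector in $\R^n$ that minimizes the sum of their private costs. The most economical algorithms store only a local estimate and combine consensus with a diminishing gradient gain \cite{NO}. They converge sublinearly. The standard exponentially convergent algorithms keep a second vector in $\R^n$, which may be a dual variable \cite{WE}, a previous iterate \cite{EXTRA}, a gradient tracker \cite{NOS}, or an integral of the consensus error \cite{KCM,WMA}.

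Wang, Mou and Anderson \cite{WMA} attribute this improvement to integral action. Their algorithm handles local linear constraints, needs strong convexity only of the total cost, is robust to disturbances, and transmits nothing but the estimate. They point out that one cost remains, namely the larger state at each agent. Messages have since been shortened to a single scalar, but with all $n$ integrators retained \cite{RK}. This leaves two questions. Are $n$ auxiliary states necessary? How fast can the agents converge if they have fewer?

The closest result we know is that of Sundararajan, Van Scoy and Lessard \cite[Cor.~6]{SVL}. It shows that a linear time-invariant algorithm which treats all coordinates alike cannot be exact without an auxiliary state. In that model memory comes in multiples of $n$ and gains cannot be scheduled. Scheduling does help: by lengthening its consensus phases, NEAR-DGD$^+$ \cite{BBKW} needs only $O(\log^2(1/\varepsilon))$ communication rounds, although its state leaves the optimum again after every gradient step. Oracle lower bounds for networks \cite{Scaman} place no limit on memory. Memory lower bounds are known for averaging \cite{OT} and for centralized nonsmooth optimization \cite{MSSV,MNS}, but they do not address integral action.

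In this paper we answer both questions for linear algorithms with time-varying matrix gains and $q$ auxiliary scalars per agent. Write $\ell=\log(1/\varepsilon)$. The contributions are the following.
(\textbf{i}) Every such algorithm with $1\le q\le n$ needs time of order $\ell+(n/q-1)\ell^2$ to attain accuracy $\varepsilon$ robustly, even if agents exchange their entire states and gradients. Hence the state dimension in \cite{WMA} cannot be lowered by even one without losing robust exponential convergence.
(\textbf{ii}) For $n/2\le q<n$, a \textit{cascade update} attains this bound on unconstrained problems, with constants independent of $n$, $q$ and the number of agents. Thus, for a given accuracy, about $n/\ell$ auxiliary states can be removed at only a constant factor in time.
(\textbf{iii}) For smaller $q$, a \textit{block update} attains the bound up to logarithms of $n/q$. It keeps the local constraints, the convexity assumption and the bandwidth of \cite{WMA}.
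(\textbf{iv}) For fixed $n$ there are therefore exactly three regimes. The best rate is $\Theta(1/t)$ for $q=0$, $e^{-\Theta(\sqrt t)}$ for $0<q<n$, and $e^{-\Theta(t)}$ for $q\ge n$. Table~\ref{tab} gives a summary.

Section II specifies the problems, the algorithms and the notion of rate. Section III describes the two updates and states the results, which are proved in Section IV. Section V works out examples, and Section VI concludes.

\noindent\emph{Notation}: A variable written without its agent index is the stack over all agents, for example $x=\col\{x_1,\dots,x_m\}$. On such stacks, a Laplacian $L$ acts as $L\otimes I$, and a matrix $E$ applied by every agent acts as $I_m\otimes E$. These two actions commute. Norms are Euclidean or spectral, and $\sigma_k(X)$ is the $k$th largest singular value of $X$.

\begin{table}[t]
\caption{Auxiliary states and time to accuracy $\varepsilon$, with $\ell=\log(1/\varepsilon)$}\label{tab}
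\centering
\begin{tabular}{l|c|c|c|c}
\hline\hline
\textbf{Algorithm}&\textbf{Auxiliary states}&\textbf{Shared signal}&\textbf{Local constraints}&\textbf{Order of time}\\\hline
Diminishing gain \cite{NO}&$0$&$x_i$&Yes&$1/\varepsilon$\\\hline
Block update&$1\le q<n$&$x_i$&Yes&$\frac nq\log(\frac{2n}q)\,\ell^2$\\\hline
Cascade update&$n/2\le q<n$&Dimension $\le n$&No&$\ell+(\frac nq-1)\ell^2$\\\hline
Integral feedback \cite{WMA}&$n$&$x_i$&Yes&$\ell$\\\hline
Lower bound (Theorem \ref{thm:low})&$1\le q\le n$&Unrestricted&Not needed&$\ell+(\frac nq-1)\ell^2$\\\hline
\end{tabular}
\end{table}

\section{Problem Formulation}
Consider $m\ge2$ agents on a connected undirected graph with weights $a_{ij}$ and Laplacian $L$. As in \cite{WMA}, they are to solve
\begin{equation}\label{prob}
\text{minimize }\sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad A_ix_i=b_i\ \ (i=1,\dots,m),\qquad x_1=\dots=x_m\in\R^n .
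\end{equation}
Let $P_i$ be the orthogonal projection onto $\ker A_i$. Put $\bar P=\diag\{P_1,\dots,P_m\}$, $F=\sum_if_i$ and $\nabla f(x)=\col\{\nabla f_i(x_i)\}$. Fix parameters $\mu,\gamma\in(0,1]$ and $\chi\ge2$.

\begin{assumption}\label{as1}
Each $f_i$ is convex with a $1$-Lipschitz gradient. Problem \eqref{prob} has a solution $x^*=\mathbf 1_m\otimes x^{\rm opt}$, and $u^\top[\nabla F(x^{\rm opt}+u)-\nabla F(x^{\rm opt})]\ge m\mu\|u\|^2$ for all $u\in\R^n$.
\end{assumption}

\begin{assumption}\label{as2}
The nonzero eigenvalues of $L$ lie in $[1,\chi]$, and those of $\bar PL\bar P$ are at least $\gamma$. Moreover $A_ix_i(0)=b_i$, $\|x(0)-x^*\|\le1$ and $\|\nabla f(x^*)\|\le1$.
\end{assumption}

Let $\mathcal P$ be the class of all instances satisfying both assumptions, and let $\mathcal P_0$ be its unconstrained subclass, where $P_i=I$.

Agent $i$ stores its estimate $x_i\in\R^n$ and an auxiliary state $z_i\in\R^q$. It measures the disturbed gradient $g_i=\nabla f_i(x_i)+v_i(t)$. With $\zeta_i=\col\{x_i,z_i,g_i\}$, an \textit{algorithm with $q$ auxiliary states} is an update
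\begin{equation}\label{alg}
\begin{bmatrix}\dot x_i\\ \dot z_i\end{bmatrix}
=\begin{bmatrix}P_i&0\\0&I_q\end{bmatrix}\Big(K(t)\zeta_i+N(t)\sum_ja_{ij}(\zeta_i-\zeta_j)\Big),\qquad z_i(0)=0,
\end{equation}
where $K,N$ are piecewise continuous and $\|K(t)\|,\|N(t)\|\le1$. The gains may depend on $n,q,\mu,\gamma,\chi$, but not on the instance.

\begin{definition}\label{def}
Let $\rho:[0,\infty)\to(0,1]$ be continuous and nonincreasing, with $\rho(0)=1$ and $\rho(t)\to0$. An algorithm \textit{achieves the rate $\rho$ with constant $M\ge1$} on a class if, for every instance in the class and every measurable $v$,
\[
\|v(t)\|\le\rho(t)\ \text{ for all }t\quad\Longrightarrow\quad\|x(t)-x^*\|\le M\rho(t)\ \text{ for all }t .
\]
Its \textit{time to accuracy $\varepsilon$} is $T(\varepsilon)=\min\{t:\rho(t)\le\varepsilon\}$.
\end{definition}

The problem is to find the least possible $T(\varepsilon)$ for each $q$.

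\begin{remark}\label{rm:scale}
In continuous time a rate has no meaning without a bound on the gains. The value $1$ is immaterial: gains bounded by $\kappa$ can be replaced by $K(t/\kappa)/\kappa$ and $N(t/\kappa)/\kappa$, which multiplies $T$ by $\kappa$. We use this freely in the constructions. Definition~\ref{def} combines the two properties emphasized in \cite{WMA}, speed and robustness. It asks that gradient errors which vanish at the claimed rate do not destroy that rate.
\end{remark}

\section{The Algorithms and Main Result}
\subsection{Preliminary Results}
\noindent\textbf{No auxiliary state:} The diminishing-gain update is
\begin{equation}\label{dgd}
\dot x=-\bar P\big(\alpha(t)g+Lx\big).
\end{equation}
The local gradients do not vanish at $x^*$, so they create a disagreement of order $\alpha(t)$.

\noindent\textbf{$n$ auxiliary states:} The integral feedback update of \cite{WMA} is
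\begin{equation}\label{pi}
\dot x=-\bar P(g+Lx+z),\qquad\dot z=Lx .
\end{equation}
Here $z_i$ learns to cancel the local gradient in all $n$ coordinates at once. Both updates below manage with fewer cancellations.

\subsection{The proposed updates and main result}
Each update is a fixed sequence of phases, and a state that is not mentioned in a phase is held constant. Both are of the form \eqref{alg}. Their parameters are given in Section IV.

\smallskip
\noindent\textbf{Block update ($1\le q<n$):} Let $p=\lceil n/q\rceil$. Let $E_1,\dots,E_p\in\R^{q\times n}$ select disjoint blocks of coordinates, with zero rows as padding, so that $\sum_bE_b^\top E_b=I$. A \textit{sweep} visits the blocks in order. The visit to block $b$ is as follows.
\begin{center}
\begin{tabular}{clll}
\textbf{Phase}&\textbf{Duration}&\textbf{Dynamics}&\textbf{Purpose}\\\hline
1&$w$&$\dot x=-\bar PLx,\ \ \dot z=-z$&agree and clear\\
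2&$1$&$\dot z=E_bx$&record the block\\
3&$1$&$\dot x=-\delta\bar Pg$&probe\\
4&$w$&$\dot x=-\bar PLx$&average the probe\\
5&$1$&$\dot z=-E_bx$&measure the change\\
6&$\log(1/\delta)$&$\dot z=z$&amplify it\\
7&$1$&$\dot x=-\alpha\bar PE_b^\top z$&descend
\end{tabular}
\end{center}
The probe is too small to spoil the estimate, yet it reveals one block of the projected average gradient. The consensus phases lengthen from sweep to sweep, as in \cite{BBKW}.

\smallskip
\noindent\textbf{Cascade update ($n/2\le q<n$, no constraints):} Let $\nu=n-q$ and $p=\lfloor n/(2\nu)\rfloor$. Split $x_i$ and $g_i$ into a part with superscript $a$, made of $p$ groups of $\nu$ coordinates, and a remainder with superscript $b$. The auxiliary state $(z_i^a,z_i^b)$ has the same shape, except that the first group of $z_i^a$ is identically zero and is not stored. This leaves $q$ scalars.

Let $S$ shift the groups, so that $S\col\{u_1,\dots,u_p\}=\col\{u_2,\dots,u_p,0\}$. Let $J$ embed the $a$-coordinates into the $b$-coordinates, with $J^\top J=I$. This is possible since $\nu p\le n/2$. Define the local signals
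\[
\phi^a=g^a-z^a,\qquad\phi^b=g^b-z^b,\qquad u=\phi^a+J^\top\phi^b,\qquad\psi=\phi^b+J(I-S)\phi^a .
\]
One sweep is as follows.
\begin{center}
\begin{tabular}{clll}
\textbf{Phase}&\textbf{Duration}&\textbf{Dynamics}&\textbf{Purpose}\\\hline
1&$w$&$\dot z^b=L\psi$&borrow $z^b$ as workspace\\
2&$1$&$\dot x^a=-\alpha u,\ \ \dot z^a=\beta S^\top Lu$&update the $a$-part\\
3&$w$&$\dot z^b=-L\psi$&undo phase 1\\
4&$2w$&$\dot z^b=L\phi^b$&track the $b$-gradient\\
5&$1$&$\dot x^a=\alpha J^\top\phi^b,\ \ \dot x^b=-\alpha\phi^b$&complete the step\\
6&$1$&$\dot x=-Lx$&agree
\end{tabular}
\end{center}
Nothing cancels the local gradient in the first group, but averaging for time $w$ reduces its disagreement by $e^{-w}$. What remains is cancelled by a small offset carried in the second group, on top of that group's own content. This offset is averaged in turn, and its remainder passes to the third group. In this way a sweep of length $O(w)$ has the accuracy of averaging for time about $pw$. Phase 4 is standard dynamic average consensus \cite{Tut}. Borrowing occupied memory and restoring it is an idea from reversible and catalytic computation \cite{Bennett,Cat}.

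\smallskip
In the following statements $\ell=\log(1/\varepsilon)$.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Suppose an algorithm with $q$ auxiliary states achieves a rate with constant $M$ on $\mathcal P_0$. Then for all $\varepsilon\le(2Mn)^{-32}$,
\[
T(\varepsilon)\ge\frac{c}{M^2\varepsilon}\quad\text{if }q=0,\qquad\qquad
T(\varepsilon)\ge\frac{c}{\log(4M)}\Big(\ell+\frac{\max\{n-q,0\}}{q}\,\ell^2\Big)\quad\text{if }q\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:up}
There is a constant $C$, depending only on $\mu,\gamma,\chi$, such that the four updates achieve rates with the following properties for all $\varepsilon\le1/(2n)$.
\begin{enumerate}
\item[(a)] Update \eqref{dgd}, on $\mathcal P$: $M=C$ and $T(\varepsilon)\le C/\varepsilon$.
\item[(b)] The block update, on $\mathcal P$: $M=C\sqrt{n/q}$ and $T(\varepsilon)\le C\frac nq\log(\frac{2n}{q})\,\ell^2$.
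\item[(c)] The cascade update, on $\mathcal P_0$: $M=C$ and $T(\varepsilon)\le C\big(\ell+\frac{n-q}{q}\,\ell^2\big)$.
\item[(d)] Update \eqref{pi}, on $\mathcal P$: $M=C$ and $T(\varepsilon)\le C\ell$.
\end{enumerate}
\end{theorem}

Parts (a) and (d) are essentially known. We include short proofs because we need them in the form of Definition~\ref{def}.

\begin{corollary}\label{cor}
Let $1\le q\le n$, $M=C\sqrt{n/q}$ and $\varepsilon\le(2Mn)^{-32}$. The least achievable $T(\varepsilon)$ on $\mathcal P_0$ is within a factor $O(\log(2n/q))$ of
\[
\ell+\Big(\frac nq-1\Big)\ell^2 .
\]
For fixed $n$, the best rate achievable on $\mathcal P$ with a finite constant is $\Theta(1/t)$ if $q=0$, $e^{-\Theta(\sqrt t)}$ if $0<q<n$, and $e^{-\Theta(t)}$ if $q\ge n$.
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:low} uses only two agents, costs with identity Hessian, an unknown edge weight, and a constant disturbance that is switched off once. For constant or periodic gains the same obstruction appears without any disturbance; see Remark~\ref{rm:per}.
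\end{remark}

\section{Analysis}
\subsection{Response to a step}
Take two agents with $a_{12}=\lambda/2$, where $\lambda\in[1,2]$. Let $x(0)=0$, $v=0$ and $f_i(x_i)=\frac12\|x_i-\theta_i\|^2$. If $\theta_1=\theta$, $\theta_2=\pm\theta$ and $\|\theta\|\le1/\sqrt2$, this instance belongs to $\mathcal P_0$. When $\theta_2=-\theta$, the two agents have opposite states, and $\xi=\col\{x_1,z_1\}$ obeys
\begin{equation}\label{mode}
\dot\xi=(K+\lambda N)\col\{x_1,z_1,x_1-\theta\}=:H_\lambda(t)\xi+G_\lambda(t)\theta .
\end{equation}
When $\theta_2=\theta$, their states are equal, and $\xi$ obeys \eqref{mode} with $\lambda$ replaced by $0$.

We study \eqref{mode} for all complex $\lambda$. Let $\Phi_\lambda(t,s)$ be its transition matrix. Write its solution with $\xi(s)=0$ as $Y_\lambda(t,s)\theta$, where $Y_\lambda=\col\{X_\lambda,Z_\lambda\}$ and $Z_\lambda$ has $q$ rows. These matrices are entire functions of $\lambda$, and
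\begin{equation}\label{super}
Y_\lambda(t,s)=\Phi_\lambda(t,s')Y_\lambda(s',s)+Y_\lambda(t,s'),\qquad s\le s'\le t .
\end{equation}
Since $\|H_\lambda\|\le\sqrt2(1+|\lambda|)$ and $\|G_\lambda\|\le1+|\lambda|$, we have
\begin{equation}\label{growth}
\|\Phi_\lambda(s+w,s)\|\le e^{16w},\qquad\|Y_\lambda(s+w,s)\|\le e^{16w}\qquad\text{for }|\lambda|\le10 .
\end{equation}

The optimum is $0$ in the first family of instances and $\theta$ in the second. We therefore call the algorithm \textit{$r$-accurate from time $s$} if
\begin{equation}\label{acc}
\|X_\lambda(t,0)\|\le r\quad\text{and}\quad\|X_0(t,0)-I\|\le r\qquad\text{for all }t\ge s,\ \lambda\in[1,2].
\end{equation}
The first lemma shows that an accurate algorithm can react quickly in only a limited number of directions.

\begin{lemma}\label{lm:sv}
Suppose \eqref{acc} holds. Then for $s'\ge s$, $w\ge0$ and $q<k\le n$,
\[
\sigma_k\big(X_0(s'+w,s')\big)\le e^{16w}(2r)^{(k-q)/(2k)} .
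\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:sv}:} Put $t=s'+w$ and let $\lambda\in[1,2]$. For $u\in\ker Z_\lambda(s',0)$, \eqref{acc} gives $\|Y_\lambda(s',0)u\|\le r\|u\|$. Then \eqref{super}--\eqref{acc} give $\|X_\lambda(t,s')u\|\le2re^{16w}\|u\|$. This kernel has codimension at most $q$, so $\sigma_{q+1}(X_\lambda(t,s'))\le2re^{16w}$.

Let $U,V\in\R^{n\times k}$ contain the leading left and right singular vectors of $X_0(t,s')$. The entire function $\varphi(\lambda)=\det(U^\top X_\lambda(t,s')V)$ satisfies
\[
|\varphi(0)|\ge\sigma_k(X_0(t,s'))^k,\qquad|\varphi|\le e^{16wk}(2r)^{k-q}\ \text{ on }[1,2],\qquad|\varphi|\le e^{16wk}\ \text{ for }|\lambda|\le10 .
\]
Substitute $\lambda=\frac32+\frac14(\omega+\omega^{-1})$ and let $R_0=3+2\sqrt2$. The circle $|\omega|=1$ maps onto $[1,2]$, the point $-R_0$ maps to $0$, and the circle $|\omega|=R_0^2$ maps into $|\lambda|\le10$. By Hadamard's three-circles theorem, the maximum modulus on $|\omega|=R_0$ is at most the geometric mean of the maxima on the other two circles. Hence $|\varphi(0)|\le e^{16wk}(2r)^{(k-q)/2}$. Taking $k$th roots proves the lemma. \qed

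\begin{lemma}\label{lm:blind}
Suppose \eqref{acc} holds with $r\le\min\{(2n)^{-8},1/348\}$. Then there are a time $\tau$, depending only on $n,q,r$, and a unit vector $u$ such that $\|X_0(s+\tau,s)u\|\le\frac12$. For an absolute constant $c_0>0$,
\[
\tau\ge\frac{c_0}{r}\quad\text{if }q=0,\qquad\qquad\tau\ge c_0\Big(1+\frac{\max\{n-q,0\}}q\log\frac1r\Big)\quad\text{if }q\ge1 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:blind}:} We always have $\|X_0(s+\frac14,s)\|\le(e^{\sqrt2/4}-1)/\sqrt2<\frac12$. So $\tau=\frac14$ is admissible, which settles the case $q\ge n$.

\smallskip\noindent\textbf{Case $n/4<q<n$:} Put $\kappa=\frac{n-q}{n}\log\frac1r$. As $2r\le\sqrt r$, Lemma~\ref{lm:sv} with $k=n$ gives $\sigma_n(X_0(s+w,s))\le e^{16w-\kappa/4}$. Hence $\tau=\max\{\frac14,\frac{\kappa}{128}\}$ is admissible. This suffices because $n<4q$.

\smallskip\noindent\textbf{Case $1\le q\le n/4$:} We follow the response through $R=\lfloor n/(4q)\rfloor$ windows of length $w=\frac1{128}\log\frac1r$. Put $s_j=s+jw$ and $\eta=2r^{1/8}$. Let $X^j=X_0(s_{j+1},s_j)$, and let $\Phi^j$ be the upper left $n\times n$ block of $\Phi_0(s_{j+1},s_j)$. Lemma~\ref{lm:sv} with $k=2q$ provides a subspace $\mathcal U_j$, of codimension at most $2q-1$, such that
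\begin{equation}\label{win1}
\|X^jy\|\le\eta\|y\|\qquad\text{for }y\in\mathcal U_j .
\end{equation}
Applying \eqref{super} to $Y_0(s_{j+1},0)y$ and using \eqref{acc} at both ends of the window gives
\begin{equation}\label{win2}
\|(\Phi^j+X^j)y-y\|\le r(1+\|\Phi^j\|)\|y\|\le\eta\|y\|\qquad\text{for }y\in\ker Z_0(s_j,0).
\end{equation}
For $u\in\R^n$ let $y_j=X_0(s_j,s)u$. For $j=0,\dots,R-1$ impose the conditions
\[
Z_0(s_j,s)u=0,\qquad Z_0(s_j,0)y_j=0,\qquad u-y_j\in\mathcal U_j .
\]
These are at most $R(4q-1)<n$ homogeneous linear equations in $u$, so a unit vector satisfies them all. For this vector, \eqref{super} gives
\[
y_{j+1}=\Phi^jy_j+X^ju=(\Phi^j+X^j)y_j+X^j(u-y_j).
\]
By \eqref{win1} and \eqref{win2}, $\|y_{j+1}\|\le\|y_j\|+2\eta$ whenever $\|y_j\|\le\frac12$. Since $y_0=0$ and $2\eta R\le nr^{1/8}\le\frac12$, we obtain $\|y_R\|\le\frac12$. So $\tau=Rw\ge\frac{n}{1024q}\log\frac1r$ is admissible.

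\smallskip\noindent\textbf{Case $q=0$:} Use windows of length $w=1$. Integrating $\dot X_\lambda=H_\lambda X_\lambda+G_\lambda$ and using \eqref{acc} gives $\|\int_{s_j}^tG_\lambda\|\le2r+3\sqrt2r\le7r$ for $\lambda\in\{1,2\}$ and $t\in[s_j,s_{j+1}]$. Since $G_0=2G_1-G_2$, we get $\|\int_{s_j}^tG_0\|\le21r$. Gronwall's inequality yields $\|X^j\|\le21e^{\sqrt2}r\le87r$. Also $\|\Phi^j\|\le e^{\sqrt2}$. Thus \eqref{win1} and \eqref{win2} hold on all of $\R^n$ with $\eta=87r$. The recursion above shows that $\tau=\lfloor1/(4\eta)\rfloor\ge1/(696r)$ is admissible. \qed

\subsection{Proof of Theorem \ref{thm:low}}
Definition~\ref{def} with $v=0$ shows that the algorithm is $M\rho(s)$-accurate from every time $s$. Now take $\theta_1=\theta_2=0$ and a vector $\theta$ of norm $\rho(s)/\sqrt2$. Let $v_1=v_2=-\theta$ up to time $s$, and $v=0$ afterwards. This disturbance is admissible, and for $t\ge s$ both estimates equal $(X_0(t,0)-X_0(t,s))\theta$. Therefore $\|X_0(t,0)-X_0(t,s)\|\le M\rho(t)/\rho(s)$. Together with $\|X_0(t,0)-I\|\le M\rho(t)$, this gives
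\[
\|I-X_0(t,s)\|\le2M\rho(t)/\rho(s).
\]
If $M\rho(s)\le r$ and $r$ is as in Lemma~\ref{lm:blind}, the left side is at least $\frac12$ at $t=s+\tau$. Hence
\begin{equation}\label{slow}
\rho(s+\tau)\ge\rho(s)/(4M).
\end{equation}

For $q=0$, take $s=T(8M\varepsilon)$ and $r=8M^2\varepsilon$. Then $\rho(s+\tau)\ge2\varepsilon$, so $T(\varepsilon)\ge\tau\ge c_0/(8M^2\varepsilon)$.

For $q\ge1$, take $s_0=T(\sqrt\varepsilon)$ and $r=\varepsilon^{1/4}$. The bound on $\varepsilon$ ensures that \eqref{slow} holds for every $s\ge s_0$. Thus $\rho(s_0+j\tau)\ge\sqrt\varepsilon\,(4M)^{-j}>\varepsilon$ for all integers $0\le j<\ell/(2\log(4M))$. This upper limit is at least $8$, so $T(\varepsilon)\ge\tau\ell/(4\log(4M))$. Substituting the bound on $\tau$ completes the proof. \qed

\begin{remark}\label{rm:per}
If the gains are constant or periodic, we may increase $s$ to a multiple of the period, so that $X_0(s+\tau,s)=X_0(\tau,0)$. Lemma~\ref{lm:blind} then concerns undisturbed runs only. It says that an algorithm which is eventually $r$-accurate still has error at least $\frac12$ at time $\tau$ on some instance of $\mathcal P_0$.
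\end{remark}

\subsection{Error coordinates and proof of Theorem \ref{thm:up}(a),(d)}
From now on, constants in $O(\cdot)$ depend only on $\mu,\gamma,\chi$. Let $\Pi$ be the orthogonal projection onto $\mathcal C=\{\mathbf 1_m\otimes u:u\in\bigcap_i\ker A_i\}$, and put
\[
e=x-x^*,\qquad y=\Pi e,\qquad d=e-y,\qquad\mathcal L=\bar PL\bar P .
\]
We have $e\in\image\bar P$, $\Pi\bar P=\Pi$, $\Pi L=0$ and $\ker\mathcal L=\mathcal C\oplus\ker\bar P$. Hence the flow $\dot x=-\bar PLx$ keeps $y$ fixed and contracts $d$ at rate at least $\gamma$. Optimality gives $\Pi\nabla f(x^*)=0$. The map $h(y)=\Pi\nabla f(x^*+y)$ on $\mathcal C$ is $1$-Lipschitz, with $h(0)=0$ and $y^\top h(y)\ge\mu\|y\|^2$. Expanding the square shows that
\begin{equation}\label{gd}
\|y-\alpha h(y)\|\le(1-\tfrac78\alpha\mu)\|y\|\qquad\text{for }0\le\alpha\le\mu/4 .
\end{equation}
For admissible disturbances we also have $\|g\|\le2+\|e\|$ and $\|\Pi g-h(y)\|\le\|d\|+\|v\|$.

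\smallskip\noindent\textbf{Part (a):} Take $\alpha(t)=2/(\mu(t+t_0))$ and $\rho(t)=t_0/(t+t_0)$. The upper right derivatives satisfy
\[
D^+\|y\|\le\alpha(-\mu\|y\|+\|d\|+\rho),\qquad D^+\|d\|\le-\gamma\|d\|+\alpha(2+\|y\|+\|d\|).
\]
Consider the region $\|y\|\le8\rho/\mu$, $\|d\|\le2\rho$, which contains the initial state. On its first face, $D^+\|y\|\le-5\alpha\rho<8\dot\rho/\mu$. On its second face, $D^+\|d\|\le-2\gamma\rho+O(\rho/t_0)<2\dot\rho$ if $t_0$ is a large enough constant. So the trajectory never leaves the region.

\smallskip\noindent\textbf{Part (d):} We follow the Lyapunov argument of \cite{WMA}. Let $\tilde z=\bar P(z+\nabla f(x^*))$ and $\Delta=\bar P(\nabla f(x)-\nabla f(x^*))$. Then $\tilde z\in\image\mathcal L$, $\|\tilde z(0)\|\le1$, and
\[
\dot e=-\mathcal Le-\tilde z-\Delta-\bar Pv,\qquad\dot{\tilde z}=\mathcal Le .
\]
Assumption~\ref{as1} gives both $e^\top\Delta\ge0$ and $e^\top\Delta\ge\mu\|y\|^2-2\|y\|\|d\|-\|d\|^2$. Take a convex combination with small weight on the second inequality, and add $e^\top\mathcal Le\ge\gamma\|d\|^2$. This gives $e^\top(\Delta+\mathcal Le)\ge c_1\|e\|^2$ for a constant $c_1>0$. Let $V=\frac12\|e\|^2+\frac12\tilde z^\top\mathcal L^\dagger\tilde z+\kappa e^\top\tilde z$, where $\mathcal L^\dagger$ is the pseudoinverse. Then
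\[
\dot V\le-(c_1-\kappa\chi)\|e\|^2-\kappa\|\tilde z\|^2+\kappa(\chi+1)\|e\|\|\tilde z\|+(\|e\|+\kappa\|\tilde z\|)\|v\| .
\]
For a small constant $\kappa>0$, $V$ is comparable to $\|e\|^2+\|\tilde z\|^2$, and $\dot V\le-c_2V+O(\|v\|^2)$ with a constant $c_2>0$. Hence $\rho(t)=e^{-c_2t/4}$ is achieved. \qed

\subsection{Proof of Theorem \ref{thm:up}(b)}
Put $\Lambda=\lceil\log_2(2p)\rceil$, $\alpha=\mu/(4\Lambda)$ and $M_0=16\sqrt p/\mu$. In sweep $k=0,1,\dots$ use
\[
\rho_k=(1-\alpha\mu/4)^k,\qquad\delta=\frac{\alpha\rho_k}{C_0pM_0},\qquad w=\frac2\gamma\log\frac1\delta,
\]
where $C_0$ is a large constant. Let $\rho(t)$ equal $\rho_k$ at the start of sweep $k$, and interpolate linearly. Then $\|v\|\le\rho_k$ throughout sweep $k$.

We prove by induction that $\|y\|\le M_0\rho_k$ at the start of sweep $k$, and that $\|e\|,\|z\|\le3M_0\rho_k$ at the end of each visit in that sweep. In particular, every visit starts with $\|e\|,\|z\|\le3M_0$. The required bounds hold at time $0$.

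\smallskip\noindent\textbf{One visit:} Let $y_b$ be the value of $y$ after $b$ visits of the sweep, and consider visit $b$. After phase 1, $d$ and $z$ are $O(\delta^2M_0)$. In phase 3, $x$ moves by $O(\delta M_0)$. If $\bar g$ and $\bar v$ are the integrals of $g$ and $v$ over that phase, it follows that
\[
\Pi\bar g=h(y_{b-1})+\Pi\bar v+O(\delta M_0).
\]
After phase 4 we have $y=y_{b-1}-\delta\Pi\bar g$, and again $d=O(\delta^2M_0)$. Phases 2 and 5 therefore leave $z=\delta E_b\Pi\bar g+O(\delta^2M_0)$, and phase 6 divides this by $\delta$. With $s_b=E_b(h(y_{b-1})+\Pi\bar v)$, the visit ends with
\begin{equation}\label{visit}
z=s_b+O(\delta M_0),\qquad y_b=y_{b-1}-\alpha\Pi E_b^\top s_b+O(\delta M_0),\qquad\|d\|\le\alpha\|z\|+O(\delta M_0).
\end{equation}
Choose $C_0$ so that each of these remainders is at most $\alpha\rho_k/p$.

\smallskip\noindent\textbf{One sweep:} Suppose \eqref{visit} holds for the first $b$ visits. Put $s=\sum_{j\le b}E_j^\top s_j$, and for $j\le b$ put $y_j^\circ=y_0-\alpha\Pi\sum_{l\le j}E_l^\top s_l$. Then $\|y_j-y_j^\circ\|\le\alpha\rho_k$, and so $\|s_j-E_jh(y^\circ_{j-1})\|\le2\rho_k$.

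To compare $h(y_{j-1}^\circ)$ with $h(y_0)$ we use the dyadic decomposition of Rademacher and Menshov. For an integer interval $\mathcal I=(l,l']\subset(0,b]$, let $D_{\mathcal I}=h(y_{l'}^\circ)-h(y_l^\circ)$. The blocks are orthogonal, so $\|D_{\mathcal I}\|^2\le\alpha^2\sum_{j\in\mathcal I}\|s_j\|^2$. Each interval $(0,j-1]$ is a disjoint union of dyadic intervals, with at most one of each of the lengths $1,2,\dots,2^{\Lambda-1}$. Summing over the dyadic intervals of any one length gives
\[
\sum_{\mathcal I}\sum_j\|E_jD_{\mathcal I}\|^2\le\sum_{\mathcal I}\|D_{\mathcal I}\|^2\le\alpha^2\|s\|^2 .
\]
The triangle inequality over the $\Lambda$ lengths now yields
\begin{equation}\label{dyadic}
\Big\|s-\sum_{j\le b}E_j^\top E_jh(y_0)\Big\|\le\alpha\Lambda\|s\|+2\sqrt p\,\rho_k=\frac\mu4\|s\|+2\sqrt p\,\rho_k .
\end{equation}
Thus $\|s\|\le\frac43(\|y_0\|+2\sqrt p\,\rho_k)$ and $\|y_b\|\le2M_0\rho_k$. Since $\|s_b\|\le\|y_{b-1}\|+\rho_k$, \eqref{visit} gives $\|z\|\le3M_0\rho_k$ and $\|d\|\le M_0\rho_k$ at the end of visit $b$. This closes the induction within the sweep.

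For $b=p$, \eqref{dyadic} gives $\|s-h(y_0)\|\le\frac\mu3\|y_0\|+3\sqrt p\,\rho_k$. By \eqref{gd},
\[
\|y_p\|\le(1-\alpha\mu/2)M_0\rho_k+4\alpha\sqrt p\,\rho_k=M_0\rho_{k+1},
\]
which closes the induction over sweeps.

\smallskip\noindent\textbf{Rate:} Within a visit, only phases 3 and 7 can increase $\|e\|$, and they do so by $O(M_0\rho_k)$. Hence $\|e(t)\|=O(M_0\rho(t))$ at all times. The level $\varepsilon$ is reached after $O(\Lambda\ell)$ sweeps. Each lasts $O(p\log(2p/\varepsilon))=O(p\ell)$, so $T(\varepsilon)=O(p\Lambda\ell^2)$. \qed

\subsection{Proof of Theorem \ref{thm:up}(c)}
Here $\Pi$ averages over the agents. Every term of $\dot z$ contains the factor $L$, so $\Pi z=0$ at all times. Put $W=e^{-wL}$ and $\varpi=e^{-w}$, and assume $\varpi\le\frac14$. On vectors with zero average, $W$ has norm at most $\varpi$, and $I-W$ is invertible.

\smallskip\noindent\textbf{Steady state:} Let $g^*=\nabla f(x^*)$, which has zero average. Define the groups of a vector $\phi^*$ by letting $\phi_1^*$ be the first group of $g^{*a}$ and setting
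\[
\phi_{j+1}^*=-W(I-W)^{-1}\phi_j^*,\qquad j=1,\dots,p-1 .
\]
Run the $z$-equations for one sweep with $g\equiv g^*$, starting from $z^a=g^{*a}-\phi^*$ and $z^b=g^{*b}$. The first group of this $z^a$ is zero, as required. Phase 1 takes $\phi^b$ from $0$ to $-(I-W)J(I-S)\phi^*$. The signal $u$ then equals
\[
u^*=W\phi^*+(I-W)S\phi^*=\col\{0,\dots,0,W\phi_p^*\}.
\]
Consequently
\begin{equation}\label{bias}
S^\top u^*=0,\qquad\|u^*\|\le\frac{\varpi^p}{(1-\varpi)^{p-1}}\le(2\varpi)^p .
\end{equation}
So phase 2 leaves $z^a$ unchanged, phase 3 returns $\phi^b$ to $0$, and phase 4 keeps it there. We have found a periodic solution, which we call $z^*(t)$. At the start of a sweep, $\|z^{*a}\|+\|z^{*b}\|\le4$.

\smallskip\noindent\textbf{Convergence of the auxiliary state:} Let $\tilde z=z-z^*$ and $\tilde g=g-g^*$. They satisfy the same linear $z$-equations. Write $\tilde z_{(j)}$ for the value after phase $j$. Put $\Theta=\|\tilde z^a_{(0)}\|+\|\tilde z^b_{(0)}\|$, and let $\Gamma$ be the supremum of $\|\tilde g\|$ over phases 1--5. Since $\int_0^\infty\|Le^{-tL}\|dt\le\chi$, phase 1 gives
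\[
\tilde z^b_{(1)}=W\tilde z^b_{(0)}-(I-W)J(I-S)\tilde z^a_{(0)}+O(\Gamma).
\]
During phase 2 we therefore have
\begin{equation}\label{ph2}
u-u^*=-S\tilde z^a_{(0)}-(\tilde z^a-\tilde z^a_{(0)})+O(\varpi\Theta+\Gamma),\qquad\dot{\tilde z}^a=\beta S^\top L(u-u^*).
\end{equation}
Let $\beta\le1/\chi$. Gronwall's inequality gives $\tilde z^a-\tilde z^a_{(0)}=O(\beta(\Theta+\Gamma))$. The first group of $\tilde z^a$ is zero, so $S^\top S\tilde z^a=\tilde z^a$. Integrating \eqref{ph2} then gives
\[
\tilde z^a_{(2)}=(I-\beta L)\tilde z^a_{(0)}+O\big((\beta^2+\varpi)\Theta+\Gamma\big),\qquad\|(I-\beta L)\tilde z^a_{(0)}\|\le(1-\beta)\Theta .
\]
Phase 3 is unstable. Variation of constants gives
\[
\tilde z^b_{(3)}=W^{-1}\big[\tilde z^b_{(1)}+(I-W)J(I-S)\tilde z^a_{(2)}+O(\Gamma)\big],
\]
where the bracket has zero average and is $O(\Theta+\Gamma)$. No other state is driven by $z^b$ until phase 4 has ended, and by then
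\[
\tilde z^b_{(4)}=W^2\tilde z^b_{(3)}+O(\Gamma)=O(\varpi\Theta+\Gamma).
\]
Fix a sufficiently small constant $\beta$ and require $\varpi\le\beta^2$. With $+$ marking values at the end of the sweep, we obtain a constant $C_1\ge1$ such that
\begin{equation}\label{zrec}
\Theta^+\le(1-\beta/2)\Theta+C_1\Gamma .
\end{equation}
The same estimates show that $\|\dot x\|=O(\alpha(\Theta+\Gamma+\|u^*\|))$ in phases 2 and 5.

\smallskip\noindent\textbf{Convergence of the estimates:} Put $M_1=36/\mu$ and $M_2=4C_1(M_1+3)/\beta$. Say that the state is \textit{at level $r$} if
\[
\|y\|\le M_1r,\qquad\|d\|\le r,\qquad\Theta\le M_2r .
\]
Suppose a sweep starts at level $r\ge\|u^*\|$, and that $\|v\|\le r$ during the sweep. We claim that it ends at level $(1-\alpha\mu/4)r$, provided $\alpha\le\min\{\mu/4,\beta\}$ is a sufficiently small constant.

Let $D$ be the largest displacement of $x$ during phases 1--5. Then $\Gamma\le(M_1+2)r+D$, and so $D=O(\alpha(r+D))$. For small $\alpha$ this gives $D\le r$ and $\Gamma\le(M_1+3)r$. By \eqref{zrec}, $\Theta^+\le(1-\beta/4)M_2r$. Phase 6 gives $\|d^+\|\le2r\exp(-1)\le\frac34r$.

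Since $\Pi z=0$, the average of $x$ is driven by $\Pi g$ alone. In phases 2 and 5, $\Pi g$ is within $3r$ of $h(y)$, where $y$ is the value at the start of the sweep. The contributions $\mp\alpha J^\top h(y)^b$ of these two phases cancel. Hence $\|y^+-y+\alpha h(y)\|\le6\sqrt2\,\alpha r\le9\alpha r$. By \eqref{gd},
\[
\|y^+\|\le(1-\alpha\mu/2)M_1r+9\alpha r=(1-\alpha\mu/4)M_1r,
\]
which proves the claim. Throughout the sweep, $\|e\|\le(M_1+2)r$.

\smallskip\noindent\textbf{Schedule:} Start with $r=1$. In epoch $j=0,1,\dots$ use $w=\log(2/\beta^2)+2^j/p$, so that $\|u^*\|\le\exp(-2^j)$ by \eqref{bias}. Each epoch starts with $r>\exp(-2^j)$ and has two parts.

First run sweeps with $\alpha=0$, keeping $r$ fixed, so that $z$ adjusts to the new $z^*$. These sweeps do not increase $\|y\|$ or $\|d\|$, and initially $\Theta\le M_2+8$. By \eqref{zrec}, after $k$ of them
\[
\Theta\le(1-\beta/2)^k(M_2+8)+M_2r/2 .
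\]
So a prescribed number $O(2^j)$ of sweeps brings the state to level $r$. Then run ordinary sweeps, each of which multiplies $r$ by $1-\alpha\mu/4$, until $r\le\exp(-2^j)$. This also takes $O(2^j)$ sweeps.

Let $\rho(t)$ interpolate the successive values of $r$ linearly. Then $\|v\|\le r$ in every sweep, and $\|e(t)\|=O(\rho(t))$. Epoch $j$ lasts $O(2^j(1+2^j/p))$. Summing up to the first $j$ with $2^j\ge\ell$ gives $T(\varepsilon)=O(\ell+\ell^2/p)$. Finally, $1/p\le4(n-q)/q$. \qed

\subsection{Proof of Corollary \ref{cor}}
The lower bound is Theorem~\ref{thm:low}, since $\log(4M)=O(\log(2n/q))$. The upper bound is Theorem~\ref{thm:up}(b) for $q<n/2$, where $n/q\le2(n/q-1)$. It is part (c) for $n/2\le q<n$ and part (d) for $q=n$. For the last assertion, apply Theorem~\ref{thm:low} with $\varepsilon=\rho(t)$ and $t$ large, and use $T(\rho(t))\le t$. Parts (a), (b) and (d) give matching rates on $\mathcal P$. \qed

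\section{Examples}
The following figures are computed from the formulas above; they are not simulations.

\subsection{The bias of the cascade}
Let $n=20$ and $q=19$, so that $p=10$. With $w=3$, the bound \eqref{bias} on the uncancelled gradient is $e^{-3}(e^3-1)^{-9}<2\times10^{-13}$. Averaging the uncompensated coordinate from scratch would take more than $29$ time units to guarantee the same reduction. For $n=1000$ and $q=999$, the same $w$ replaces more than $1400$ time units of averaging.

\subsection{Three memory budgets}
With $q=1$, the block update converges as $e^{-\Omega(\sqrt t)}$ for fixed $n$, whereas no algorithm with $q=0$ improves on $1/t$. With $q=n/2$, the optimal time is $\Theta(\ell^2)$ in every dimension, so halving the auxiliary state costs exactly one factor $\ell$. With $q=n-1$, it is $\Theta(\ell+\ell^2/n)$. The missing state then has no effect on the order of the time until about $n$ digits of accuracy are requested, and beyond that point convergence is no longer exponential.

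\section{Conclusion}
We have determined the tradeoff between memory and robust convergence time for linear distributed optimization algorithms, over the whole range from diminishing gains to integral feedback. The algorithm of \cite{WMA} has the smallest state compatible with robust exponential convergence, and each smaller budget has an explicit price. The lower bound covers identical agents that run a linear update on a graph they do not know. It makes no claim about nonlinear updates, or about aperiodic gains when the gradients are exact. It also remains open to remove the logarithmic factors for $q\ll n$, and to extend the cascade update to local constraints.

\end{document}
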